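# Order Coefficients and Predictive Values of Log-Concave Samples

Claude

*Autonomous unpublished manuscript*

### Abstract

The order coefficient of Vemuri and Srebro counts the top-$k$ lists that a class of scoring functions can produce on a worst-case sample of $n$ points. We ask how many lists it produces on a typical sample, and how much the choice among them can inflate a predictive value. For linear scores and any log-concave distribution on $\mathbb R^d$, we show that the expected number is $(\Theta(1)\,(k/d)\sqrt{\log(n/k)})^{d-1}$ whenever $k\ge 2d$ and $2\le n/k\le e^d$. For larger $n/k$, the ball is extremal up to a factor $C^d$. For polynomial scores of any fixed degree, with $D$ coefficients, we derive uniform confidence bands for the predictive value curves. In high dimension and for $n/k\le d^{d/4}$, their width at the top of the list is of order $\sqrt{D\log\log(n/k)/k}$, and this is optimal for each log-concave distribution separately. For quadratic scores we determine the optimal rate with no upper limit on $n/k$.

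## 1 Introduction

A scoring function is often used to select the $k$ most promising of $n$ cases. It is then judged by its *positive predictive value* (ppv), the fraction of selected cases that are positive, and its *negative predictive value* (npv), the fraction of the others that are negative. Vemuri and Srebro [1] study how well these fractions generalize when the score is chosen from a class $\mathcal F$. Their measure of complexity is the *order coefficient*, the largest number of top-$k$ lists that $\mathcal F$ can produce on $n$ points. For a $D$-dimensional space of scores, such as those whose level sets are half-spaces or ellipsoids, their ppv band has width of order $\alpha^{-1}\sqrt{D\log(n/D)/n}$ at the positive rate $\alpha=k/n$.

The order coefficient is a maximum over all point configurations, whereas the running example in [1] has Gaussian features. We ask how rich these classes are on samples from such a distribution, or more generally from any log-concave one. *For linear scores, we determine the expected order coefficient up to a factor $C^d$ and find that it does not depend on the distribution until $\alpha$ is exponentially small. For polynomial scores, we show that selecting the score costs an iterated logarithm of $1/\alpha$ per coefficient, and that no log-concave distribution escapes this cost.*

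The top-$k$ lists of linear scores are the $k$-sets of discrete geometry, and they are closely tied to the facets of the convex hull. In fixed dimension, their expected number is $O(n^{d-1})$ for spherically symmetric distributions [2] and for independent coordinates (Clarkson; see [3]). Pafis [4] gives cap coverings and face-number bounds for all log-concave distributions, with constants that depend on the dimension. In growing dimension, facet counts are known for Gaussian and spherical samples [5, 6], and $k$-facet counts for Gaussian samples with $n$ proportional to $d$ [7]. The closest result is due to Brazitikos and Pafis [8]: for each log-concave distribution, there is *some* sample size $n=\lceil e^Td^{3/2}\rceil$, $T\in[d,2d]$, at which the expected number of facets is $d^{d/2}e^{O(d)}$. *We obtain the same precision at every sample size from $2d$ to $e^{O(d)}$, for $k$-sets as well as facets, together with a sharp upper bound at all sample sizes.*

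On the statistical side, relative deviation bounds for VC classes [9] lead to a distribution-free width of order $\sqrt{D\log(1/\alpha)/k}$. Balcan and Long [10] use log-concavity to remove logarithms for half-spaces through the mean, but the positive rates of those half-spaces are bounded away from zero. Our concern is with small positive rates, and with level sets that need not be convex.

Several of our tools are borrowed. The reduction of $k$-set counts to the mass cut off by a random hyperplane is from [2]. We evaluate that mass using Dupin's classical curvature formula for the body of cap centroids, which is the zonoid region of [11]; this body is applied to random polytopes in [12]. Counting caps by attaching disjoint convex bodies to them goes back to the cap covering theorem [13]. We place these bodies in the space of monomials, which makes convexity of the level sets unnecessary. The dependence on dimension rests on the slicing theorem [14] and on Paouris' inequalities [15].

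**Organization** Section 2 fixes the model. Section 3 determines the expected order coefficient of linear scores. Section 4 gives confidence bands for polynomial scores and the corresponding lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Setup

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. in $\mathbb R^d\times\{0,1\}$, with $d\ge2$. The marginal $\mu$ of $x$ has a log-concave density $p$, and the regression function $\eta(x)=\mathbb P\{y=1\mid x\}$ is arbitrary. Let $\mathcal F_r$ be the class of nonconstant polynomials of degree at most $r$, and let $\Phi(x)\in\mathbb R^D$, $D=\binom{d+r}{r}$, list the monomials of degree at most $r$. The class is affinely invariant, so we may assume that $\mu$ is *isotropic*, with mean zero and identity covariance. The letters $c,C$ and the symbol $\asymp$ refer to positive constants that depend only on $r$ and may change from line to line.

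Following [1], let $\alpha_k=k/n$, and let $\phi_k(f)$ be the set of indices of the $k$ largest values $f(x_i)$, with ties broken by index. The *cap* of $f$ at rate $\alpha$ is the set $A=\{f>t\}$ with $\mu(A)=\alpha$. We write
$$
\mathrm{ppv}(f,\alpha)=\mathrm{ppv}(A)=\mathbb P\{y=1\mid x\in A\},\qquad \mathrm{npv}(f,\alpha)=\mathbb P\{y=0\mid x\notin A\},
$$
$$
\widehat{\mathrm{ppv}}(f,\alpha_k)=\frac1k\sum_{i\in\phi_k(f)}y_i,\qquad \widehat{\mathrm{npv}}(f,\alpha_k)=\frac1{n-k}\sum_{i\notin\phi_k(f)}(1-y_i).
$$
The *expected order coefficient* of linear scores is
$$
\Theta_\mu(n,k)=\mathbf E\,\big|\{\phi_k(f):f\in\mathcal F_1\}\big|.
$$

**Example** Take $k=2d$. For points on the curve $(t,t^2,\dots,t^d)$, any union of $\lfloor d/2\rfloor$ runs of consecutive points is cut off by a half-space. When $n/d$ is large, the logarithm of the worst-case order coefficient is therefore of order $d\log(n/d)$. For Gaussian features, or for uniform features on any convex body, Theorem 1 gives $\log\Theta_\mu(n,2d)=\frac d2\log\log(n/d)+O(d)$ when $4d\le n\le e^d$.

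## 3 Order coefficient bound

For $0<a\le1$, put
$$
\ell(a)=\max\{2,\min\{\log(1/a),d\}\},\qquad \beta=\frac{d-1}{d+1}.
$$
Draw $d$ independent points from $\mu$, choose one side of the hyperplane through them by a fair coin, and record the $\mu$-mass of that side. Write the density of this random mass as $a^{d-1}\psi(a)$.

**Lemma 1** : *For almost every $a$,*
$$
\psi(a)\le C^d a^{-\beta}\ell(a)^{d/2}\ \text{ on }(0,1),\qquad \psi(a)\ge c^d a\,\ell(a)^{d/2}\ \text{ on }(0,1/2].
$$
*If $\mu$ is uniform on a ball, the factor $a$ in the lower bound can be replaced by $a^{-\beta}$.*

*Proof.* See Appendix B. $\square$

Each top-$k$ list is associated with hyperplanes spanned by sample points, so the lemma yields a count of the lists.

**Theorem 1** : *For every log-concave $\mu$ and $2d\le k\le n/2$,*
$$
c^d\,\alpha_k\Big(\frac kd\Big)^{d-1}\ell(\alpha_k)^{d/2}\;\le\;\Theta_\mu(n,k)\;\le\;C^d\,\alpha_k^{-\beta}\Big(\frac kd\Big)^{d-1}\ell(\alpha_k)^{d/2}.
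$$
*For $n\ge2d$, the expected number of facets of the convex hull of the sample satisfies the same bounds with $k=d$. For the ball, both upper bounds are attained up to a factor $C^d$.*

*Proof.* See Appendix C. $\square$

When $\alpha_k\ge e^{-O(d)}$, the powers of $\alpha_k$ are absorbed by the constants and the two bounds agree.

**Corollary 1** : *For every log-concave $\mu$, with absolute implied constants,*
$$
\Theta_\mu(n,k)^{1/(d-1)}\asymp\frac kd\sqrt{\log(n/k)}\qquad(k\ge2d,\ \ 2\le n/k\le e^d),
$$
$$
\big(\mathbf E[\text{number of facets}]\big)^{1/d}\asymp\sqrt{\log(n/d)}\qquad(2\le n/d\le e^d).
$$

*Proof.* In these ranges $\ell(\alpha_k)\asymp\log(n/k)$, and Theorem 1 applies. $\square$

In fixed dimension, Theorem 1 also extends the bound $O(n^{d-1})$ of [2] to all log-concave distributions.

## 4 Uniform convergence bound

For generalization, it suffices to count lists that differ substantially, and this can be done in every degree. Call $S\subseteq[n]$ a *list* if $S=\{i:f(x_i)>0\}$ for a polynomial $f$ of degree at most $r$. Fix an integer $m\ge1$. If $|S|\ge m$, choose such an $f$, let $S^\circ$ consist of the $m$ lowest-scoring members of $S$, and define the zonotope
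$$
P_S=\sum_{i\in S\setminus S^\circ}\Phi(x_i)+\sum_{i\in S^\circ}[0,1]\,\Phi(x_i)\ \subset\mathbb R^D .
$$

**Lemma 2** : *If two lists $S,T$ of size at least $m$ satisfy $|S\triangle T|>3m$, then $P_S\cap P_T=\emptyset$.*

*Proof.* Suppose that $\sum g_i\Phi(x_i)=\sum g_i'\Phi(x_i)$, where the weights $g$ and $g'$ represent points of $P_S$ and $P_T$. Scale the polynomial $f$ defining $S$ so that its maximum on $S^\circ$ is $2$. Since $f-1$ is a linear function of $\Phi$,
$$
\sum_i(g_i-g_i')(f(x_i)-1)=0 .
$$
A term with $i\notin S^\circ$ is at least $|g_i-g'_i|$, and a term with $i\in S^\circ$ is at least $-1$. Hence $S\triangle T$ has at most $m$ elements outside $S^\circ\cup T^\circ$. $\square$

We show in Appendix D that all of these zonotopes have large volume, which limits the number of separated lists. The resulting complexity is
$$
H(\alpha)=D\log\log\frac{16}\alpha+\frac Dd\log\frac1\alpha .
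$$

**Theorem 2** : *For every log-concave $\mu$ and every $\eta$, with probability at least $1-\delta$, for all $f\in\mathcal F_r$ and $k=1,\dots,n-1$,*
$$
|\widehat{\mathrm{ppv}}(f,\alpha_k)-\mathrm{ppv}(f,\alpha_k)|\le C\sqrt{\frac{H(\alpha_k)+\log(1/\delta)}{k}},
$$
$$
|\widehat{\mathrm{npv}}(f,\alpha_k)-\mathrm{npv}(f,\alpha_k)|\le C\sqrt{\frac{H(1-\alpha_k)+\log(1/\delta)}{n-k}}.
$$

*Proof.* See Appendix D. $\square$

The bands do not require knowledge of $\mu$. To see whether such knowledge would help, fix $\mu$ and define
$$
R_\mu(n,k)=\inf_{\hat A}\ \sup_\eta\ \mathbf E\Big[\sup_{f\in\mathcal F_r}\mathrm{ppv}(f,\alpha_k)-\mathrm{ppv}(\hat A)\Big].
$$
The infimum is over all procedures that know $\mu$ and return an arbitrary set of mass $\alpha_k$. An estimator of $\mathrm{ppv}(f,\alpha_k)$ can be maximized over $f$ to give such a procedure. Its worst-case expected uniform error is therefore at least $R_\mu(n,k)/2$.

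**Theorem 3** : *There is a constant $C_0=C_0(r)$ such that, for $d\ge C_0$, $n/k\ge C_0$ and every log-concave $\mu$, we have $R_\mu(n,k)\ge c\min\{1,\sqrt{h/k}\}$, where*
$$
h=\begin{cases}d\log\ell(\alpha_k)&\text{if } r=1\text{ and }\alpha_k\ge d^{-d/4},\\[2pt] D\log\ell(\alpha_k)+d\log(1/\alpha_k)&\text{if } r\ge2.\end{cases}
$$

*Proof.* See Appendix E. $\square$

**Corollary 2** : *Let $d\ge C_0$ and $n/k\ge C_0$, and let $\mu$ be any log-concave distribution. For every fixed degree and $n/k\le d^{d/4}$,*
$$
R_\mu(n,k)\asymp\min\Big\{1,\sqrt{\frac{D\log\log(n/k)}k}\Big\}.
$$
*For quadratic scores, with no upper limit on $n/k$,*
$$
R_\mu(n,k)\asymp\min\Big\{1,\sqrt{\frac{d^2\log\log(n/k)+d\log(n/k)}k}\Big\}.
$$
*Both rates are attained by the score that maximizes $\widehat{\mathrm{ppv}}(f,\alpha_k)$.*

*Proof.* Integrate Theorem 2 over $\delta$ and compare with Theorem 3. Put $L=\log(n/k)$. For $L\le d\log d$, both $\log L$ and $L/d$ are at most $C\log\ell(\alpha_k)$. For all $L$, we have $\log L\le\log\ell(\alpha_k)+L/d$. $\square$

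## 5 Conclusion

Down to exponentially small positive rates, all log-concave distributions give linear scores the same expected order coefficient, up to a factor $C^d$. In high dimension they also give polynomial scores the same optimal ppv rate, in which an iterated logarithm replaces the logarithm of the distribution-free bound. For quadratic scores the rate remains independent of the distribution however small $\alpha$ becomes. We have not determined the expected order coefficient for $r\ge2$. For $r\ge3$ and $\log(1/\alpha)\gg d\log d$, our bounds place the coefficient of $\log(1/\alpha)$ only between $d$ and $d^{r-1}$.

## References

[1] K. Vemuri and N. Srebro. Predictive value generalization bounds. arXiv:2007.05073.

[2] I. Bárány and W. Steiger. On the expected number of $k$-sets. *Discrete Comput. Geom.*, 1994.

[3] B. Leroux and L. Rademacher. Improved bounds for the expected number of $k$-sets. arXiv:2106.04782.

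[4] M. Pafis. Economic cap coverings for log-concave measures, arXiv:2611.29013; Random polytopes under wet-part doubling, arXiv:2612.01179.

[5] K. Böröczky, G. Lugosi and M. Reitzner. Facets of high-dimensional Gaussian polytopes. arXiv:1808.01431.

[6] G. Bonnet and E. O'Reilly. Facets of spherical random polytopes. *Math. Nachr.*, 2022.

[7] B. Leroux and L. Rademacher. Estranged facets and $k$-facets of Gaussian random point sets. arXiv:2307.00687.

[8] S. Brazitikos and M. Pafis. Many facets in random polytopes from product and log-concave measures. arXiv:2608.26692.

[9] Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.*, 2001.

[10] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

[11] G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.*, 1997.

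[12] Monotonicity of the expected number of vertices of random polytopes in arbitrary dimension. arXiv:2612.45548.

[13] I. Bárány and D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.

[14] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

[15] G. Paouris. Concentration of mass on convex bodies. *Geom. Funct. Anal.*, 2006.

[16] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies.* AMS, 2014.

[17] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford, 2013.

[18] R. Schneider and W. Weil. *Stochastic and Integral Geometry.* Springer, 2008.

[19] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

## A. Useful inequalities

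Log-concavity is preserved by marginals, convolutions and conditioning on convex sets. The following facts have absolute constants and, unless otherwise indicated, can be found in [16].

**(A1)** A log-concave density $g$ on $\mathbb R^m$ with mean $b$ and covariance $\Gamma$ satisfies $c^m\le\|g\|_\infty\sqrt{\det\Gamma}\le C^m$. The upper bound is the slicing theorem [14]. Also $\|g\|_\infty\le e^mg(b)$ (Fradelizi).

**(A2)** (Borell) An affine function $f$ of a log-concave vector satisfies $\|f\|_q\le Cq\|f\|_1$ for $q\ge1$.

**(A3)** An isotropic log-concave density on $\mathbb R$ or $\mathbb R^2$ is at most $Ce^{-c|z|}$ everywhere, and at least $c$ for $|z|\le c$.

**(A4)** (Paouris [15]) For isotropic log-concave $\mu$ and $2\le q\le d$, the convex body $Z_q$ with support function $u\mapsto\|u\cdot x\|_q$ has $\mathrm{vol}(Z_q)\le(Cq/d)^{d/2}$. By the Bourgain–Milman inequality, its polar has $\mathrm{vol}(Z_q^\circ)\ge(c/(qd))^{d/2}$. For any log-concave vector and $q\ge1$,
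$$
(\mathbf E|x|^q)^{1/q}\le C\Big(\mathbf E|x|+\sup_{|u|=1}\|u\cdot x\|_q\Big).
$$

**(A5)** (Talagrand; see [17]) Let $V=\sup_g|\sum_{i\le n}(g(z_i)-\mathbf Eg)|$, where the $z_i$ are i.i.d., $0\le g\le1$ and $n\mathbf Eg\le k$. Then $V\le2\mathbf EV+C(\sqrt{kt}+t)$ with probability at least $1-e^{-t}$.

We also use the inequalities of Brunn–Minkowski, Urysohn, Sudakov and Fano, and Gaussian isoperimetry, in their standard forms [16, 17].

## B. Proof of Lemma 1

Fix $a\le1/2$ and write $\ell=\ell(a)$. For a unit vector $u$, let $A_u=\{u\cdot x>t_u\}$ have mass $a$. Let $s(u)$ be the integral of $p$ over the hyperplane $\partial A_u$, and let $\Sigma_u$ be the covariance of the density $p/s(u)$ on that hyperplane. Put
$$
\lambda(u)=s(u)/a,\qquad\rho(u)=\sqrt{\det\Sigma_u},\qquad J=\int_{S^{d-1}}\lambda^{d-1}\rho\,du,
$$
where $du$ is surface measure.

**Reduction to $J$.** Let $v(u)=\mathbf E|\det((1,\xi_i))_{i\le d}|$, where the $\xi_i\in\mathbb R^{d-1}$ are independent with the density on $\partial A_u$. By the affine Blaschke–Petkantschin formula [18, Theorem 7.2.7], the randomly oriented hyperplane has density $\frac12s^dv$ in the coordinates $(u,t)$. Since $|da/dt|=s$, we get $\psi(a)=\frac12\int\lambda^{d-1}v\,du$.

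The determinant has second moment $d!\,\rho^2$ and is affine in each $\xi_i$. Applying (A2) one variable at a time, with Minkowski's integral inequality, gives $c^d\sqrt{d!}\,\rho\le v\le\sqrt{d!}\,\rho$. Thus
$$
c^dd^{d/2}J\le\psi(a)\le d^{d/2}J. \tag{1}
$$
Let $b_u=\mathbf E[x\mid A_u]$. By (A1), $p\le e^dp(b_u)$ on $A_u$, and hence almost everywhere on $\partial A_u$. Applying (A1) on the hyperplane gives
$$
\rho(u)\ge c^d\,a\lambda(u)/p(b_u). \tag{2}
$$

**Lower bound.** The function $\Lambda(t)=-\log\mu\{u\cdot x>t\}$ is convex, and $\Lambda'(t_u)=\lambda(u)$. Let $h=\|u\cdot x\|_\ell$, so that $\mu\{|u\cdot x|\ge eh\}\le e^{-\ell}$. Let $t'$ have upper tail $\max\{a,e^{-\ell}\}$. Then $-eh<t'\le\min\{t_u,eh\}$, while $\Lambda(t')\ge\ell/3$ and $\Lambda(-eh)\le0.15$. By convexity, $\lambda(u)\ge\ell/(8eh)$.

The set $W=\{\theta u:|u|=1,\ 0\le\theta\le\lambda(u)\}$ therefore contains $c\ell Z_\ell^\circ$, and (A4) gives
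$$
\frac1d\int\lambda^d\,du=\mathrm{vol}(W)\ge(c\ell/d)^{d/2}. \tag{3}
$$
Since $p\le C^d$, the lower bound follows from (1), (2) and (3).

**Upper bound.** We may assume that $p$ is smooth and positive, with rapidly decreasing derivatives. Indeed, convolutions of $\mu$ with small Gaussians converge to $\mu$ in total variation. The laws of the recorded mass then converge weakly, and a continuous upper bound on their densities passes to the limit.

Consider the convex body
$$
M=\Big\{a^{-1}\int g(x)\,x\,d\mu:\ 0\le g\le1,\ \int g\,d\mu=a\Big\}.
$$
By the Neyman–Pearson lemma, $b_u$ is its unique boundary point with outer normal $u$. Move $u$ in a direction $w\perp u$. To keep the mass fixed, $t_u$ must move at rate $w\cdot\bar x$, where $\bar x$ is the mean of the density on $\partial A_u$. Hence $b_u$ moves at rate
$$
a^{-1}\int_{\partial A_u}x\,\big(w\cdot(x-\bar x)\big)\,p=\lambda(u)\Sigma_uw .
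$$
The surface element of $\partial M$ is therefore $\kappa\,du$, with $\kappa=\lambda^{d-1}\rho^2$. This is Dupin's formula.

By (2), $\lambda^{d+1}\le C^d\kappa\,p(b_u)^2/a^2$. With $\gamma=(d-1)/d$, it follows that
$$
\lambda^{d-1}\rho=\lambda^{(d-1)/2}\kappa^{1/2}\le C^da^{-\beta}\big(\kappa\,p(b_u)^\gamma\big)^{d/(d+1)}.
$$
Hölder's inequality gives
$$
J\le C^da^{-\beta}\Big(\int_{\partial M}p^\gamma\Big)^{d/(d+1)}|S^{d-1}|^{1/(d+1)}. \tag{4}
$$

The number $u\cdot b_u$ is at least the mean of the upper half of the distribution of $u\cdot x$. That mean equals $\mathbf E|u\cdot x-\text{median}|$, which is at least $c$ by (A2). On the segment $[0,b_u]$ we have $p\ge\min\{p(0),p(b_u)\}\ge e^{-d}p(b_u)$. Decomposing $M$ into cones from the origin yields
$$
\int_{\partial M}p^\gamma\le Cde^d\int_Mp^\gamma .
$$
If $\log(1/a)\le d$, then $u\cdot b_u\le a^{-1/\ell}\|u\cdot x\|_\ell$, so $M\subseteq eZ_\ell$. Then (A1) and (A4) give $\int_Mp^\gamma\le(C\ell/d)^{d/2}$.

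Otherwise $\ell=d$. At a mode $x_0$ we have $p(x_0+\gamma z)\ge\|p\|_\infty^{1-\gamma}p(x_0+z)^\gamma$. Integrating over $z$ gives $\int p^\gamma\le\gamma^{-d}\|p\|_\infty^{-1/d}\le C$, so the same estimate holds. Since also $|S^{d-1}|\le(C\ell/d)^{d/2}$, (1) and (4) prove the upper bound for $a\le1/2$.

The function $\bar\psi(a)=a^{-\beta}\ell(a)^{d/2}$ is decreasing. For $a\le a'$ we have $\ell(a)/\ell(a')\le(a'/a)^{1/2}$. Since $\beta+d/4\le d-1$,
$$
\bar\psi(a)\le(a'/a)^{d-1}\bar\psi(a'). \tag{5}
$$
Taking $a'=1$ shows that the density $a^{d-1}\psi(a)$ is at most $C^d$ on $(0,1/2]$. It is symmetric about $1/2$, which gives the upper bound for $a>1/2$.

**The ball.** By affine invariance we may use the unit ball, for which (1) still holds. Write $t_u=\cos\varphi$. The cone inscribed in the cap shows that $a\ge(c\varphi)^{d+1}$. If $\varphi>\pi/3$, then $a\ge c^d$ and the general lower bound suffices.

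Suppose that $\varphi\le\pi/3$. The marginal density $g(t)$ is proportional to $(1-t^2)^{(d-1)/2}$, and the inequality $a\le t_u^{-1}\int_{t_u}^1tg(t)\,dt$ gives $\lambda\ge(d+1)\cos\varphi/\sin^2\varphi$. Also $\Sigma_u=\frac{\sin^2\varphi}{d+1}I$. Hence
$$
J\ge|S^{d-1}|\big(\sqrt{d+1}\cot\varphi\big)^{d-1}\ge c^d\varphi^{-(d-1)}\ge c^da^{-\beta}.
$$
Now use (1) and $\ell\le d$. $\square$

## C. Proof of Theorem 1

Almost surely the sample is in general position. Ties can then be resolved by perturbing the score, so the top-$k$ lists are exactly the $k$-element sets strictly cut off by hyperplanes.

Let $N_j$ count the oriented hyperplanes through $d$ sample points that have exactly $j$ points on their positive side. Let $g_i(a)=i\binom nia^{i-1}(1-a)^{n-i}$ be the density of the $i$-th smallest of $n$ uniform variables. Conditioning on the $d$ points, and writing $i=j+d$,
$$
\mathbf EN_j=2\binom nd\binom{n-d}j\int_0^1a^{i-1}(1-a)^{n-i}\psi(a)\,da=\frac2d\binom{i-1}{d-1}\int_0^1g_i\psi. \tag{6}
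$$
Here $(i/d)^{d-1}\le\binom{i-1}{d-1}\le(2ei/d)^{d-1}$, and $N_0$ is the number of facets.

**Upper bound.** For $i\ge d$,
$$
\int_0^1 g_i(a)\,a^{-(d-1)}da=\prod_{l=1}^{d-1}\frac{n+1-l}{i-l}\le e^d(n/i)^{d-1}.
$$
With (5) and Lemma 1, this gives $\mathbf EN_j\le C^d(i/d)^{d-1}\bar\psi(i/n)$. The case $j=0$ is the facet bound.

Given a top-$k$ list $S$, the affine functions that are nonnegative on $S$ and nonpositive on the other sample points form a pointed polyhedral cone. An extreme ray of this cone vanishes at exactly $d$ sample points, and it determines $S$ up to the membership of those points. There are therefore at most $2^d\sum_{j=k-d}^kN_j$ top-$k$ lists, which proves the upper bound.

**Lower bound.** We use the standard device of assigning each vertex of an arrangement to the cell whose lowest point it is. Fix $z\ne0$. Take an oriented hyperplane through sample points, say $x_1,\dots,x_d$. Represent it by an affine function $f_0$ that is positive on its positive side and has $f_0(0)=\pm1$. Almost surely $z=\sum_{i\le d}w_ix_i$ with all $w_i\neq0$.

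Assign to the hyperplane the list $S$ consisting of its positive side and those $x_i$ with $w_i>0$. If $f$ is affine and $f(0)=f_0(0)$, then
$$
f(z)-f_0(z)=\sum_{i\le d}w_if(x_i).
$$
Thus $f_0$ is the unique minimizer of $f(z)$ among functions in the cone of $S$ with that value at $0$. Each list is therefore assigned at most twice.

The number of positive $w_i$ depends only on the $d$ spanning points. Conditioning on them as in (6),
$$
\Theta_\mu(n,k)\ge\frac1d\binom{k-1}{d-1}\int_0^1\min_{k\le i\le k+d}g_i(a)\,\psi(a)\,da .
$$
Let $I=[\alpha_k/4,\alpha_k]$. For $a\in I$ and $i\le3k/2$,
$$
\frac{g_{i+1}(a)}{g_i(a)}=\frac{(n-i)a}{i(1-a)}\ge\frac1{24}.
$$
Moreover,
$$
\int_Ig_k=\mathbb P\{\mathrm{Bin}(n,\alpha_k)\ge k\}-\mathbb P\{\mathrm{Bin}(n,\alpha_k/4)\ge k\}\ge\frac12-\frac14,
$$
because $k$ is a median of the first binomial and Markov's inequality applies to the second. Restricting the integral to $I$ and applying Lemma 1 proves the lower bounds, including the one for the ball. For facets, restrict (6) to $I$ with $i=k=d$. $\square$

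## D. Proof of Theorem 2

### D.1 Two determinant estimates

**Lemma 3** : *Let $b\ge1$, and let $\nu$ be a distribution on $\mathbb R^d$ with finite moments, density at most $e^{bd}$ and $\mathbf E_\nu|x|^2\le de^b$. Then $\det\mathbf E_\nu[\Phi\Phi^\top]\ge e^{-CbD}$.*

*Proof.* Let $p_j$ be the conditional density of the coordinate $x[j]$ given the earlier coordinates, evaluated at $x$. Then $\sum_j\log p_j\le bd$. If $q$ is the Cauchy density, then
$$
\log^+(1/p_j)\le\log(1/q(x[j]))+q(x[j])/p_j,
$$
and the last term has mean at most $1$. Jensen's inequality gives $\sum_j\mathbf E\log^+(1/p_j)\le Cbd$, and hence $\sum_j\mathbf E\log^+p_j\le Cbd$. Put $\tau_j=\exp(-4r\,\mathbf E\log^+p_j)$. By Markov's inequality, $\nu\{p_j>1/\tau_j\}\le1/(4r)$.

Order the monomials lexicographically, with the last variable most significant. Let $P$ be a monomial $x^\omega$ plus a linear combination of smaller monomials. Set $P_d=P$, and let $P_{j-1}$ be the leading coefficient of $P_j$ as a polynomial in $x[j]$. Then $P_0=1$ and
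$$
P_j=P_{j-1}\prod_{l\le\omega_j}(x[j]-z_{jl}),
$$
where the complex roots $z_{jl}$ depend only on earlier coordinates.

The probability that $p_j\le1/\tau_j$ and $x[j]$ is within $\tau_j/(8r)$ of one of these roots is at most $\omega_j/(4r)$. Take a union bound over the at most $r$ indices with $\omega_j>0$. With probability at least $1/2$,
$$
|P|\ge\prod_j\big(\tau_j/(8r)\big)^{\omega_j}.
$$
By Gram–Schmidt, the determinant is the product over $\omega$ of the smallest possible values of $\mathbf E_\nu P^2$. Since $\sum_\omega\omega_j\le rD/d$ for each $j$, and $\sum_j\log(1/\tau_j)\le Cbd$, the claim follows. $\square$

**Lemma 4** : *Suppose that $\nu(\cdot\mid B)$ satisfies the hypotheses of Lemma 3 whenever $\nu(B)\ge a$, where $0<a<1$. Then $4D$ independent points from $\nu$ satisfy $\det\sum_i\Phi(x_i)\Phi(x_i)^\top\ge D^De^{-CbD}$, except with probability at most $(4a)^{2D}$.*

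*Proof.* We use the exchange argument from optimal design. Write $M_I=\sum_{i\in I}\Phi(x_i)\Phi(x_i)^\top$, and choose $I$ of size $2D$ to maximize $\det M_I$, which is almost surely positive. For $i\notin I$, the Cauchy–Binet formula gives
$$
(D+1)\det M_{I\cup\{i\}}=\sum_{j\in I\cup\{i\}}\det M_{(I\cup\{i\})\setminus\{j\}}\le(2D+1)\det M_I .
$$
So all $2D$ remaining points lie in $B_I=\{x:\Phi(x)^\top M_I^{-1}\Phi(x)\le1\}$. The probability that this happens for some $I$ with $\nu(B_I)<a$ is at most $2^{4D}a^{2D}$.

Suppose instead that $\nu(B_I)\ge a$, and let $\Gamma=\mathbf E_\nu[\Phi\Phi^\top\mid B_I]$. Then $\operatorname{tr}(M_I^{-1}\Gamma)\le1$, so $\det M_I\ge D^D\det\Gamma$ by the arithmetic-geometric mean inequality. Lemma 3 completes the proof. $\square$

For $\nu=\mu$ we may take $b=CH(a)/D$. Indeed, $\mu(\cdot\mid B)$ has density at most $C^d/a$, and Hölder's inequality with (A2) gives $\mathbf E[x[j]^2\mid B]\le C\log^2(16/a)$.

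### D.2 Counting separated lists

Let $m\le K\le n$, with $m$ a multiple of $8D$. Let $N(K,m)$ be the largest number of lists of size at most $K$ whose pairwise Hamming distances exceed $3m$. We claim that for $t\ge0$, with probability at least $1-2e^{-t}$,
$$
\log(2N(K,m))\le C\big(H(K/n)+D\log(K/m)+Dt\big). \tag{7}
$$
At most one list in such a family has size below $m$. By Lemma 2, the others have disjoint zonotopes, all contained in
$$
U=\Big\{\sum_ig_i\Phi(x_i):g\in[0,1]^n,\ \sum_ig_i\le K\Big\}.
$$

Let $\xi$ be standard Gaussian in $\mathbb R^D$, and put $q=\log(16n/K)$. Each monomial has $L^q$ norm at most $Cq^r$ by (A2), so $\|\xi\cdot\Phi(x)\|_q\le Cq^{r+1/2}\sqrt D$. The inequalities of Urysohn and Hölder give
$$
\mathbf E\,\mathrm{vol}(U)^{1/D}\le\frac CD\,\mathbf E\sup_{z\in U}\xi\cdot z\le\frac CD\,K\Big(\frac nK\Big)^{1/q}\|\xi\cdot\Phi(x)\|_q\le\frac{CKq^{r+1/2}}{\sqrt D}.
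$$
With probability at least $1-e^{-t}$, $\mathrm{vol}(U)^{1/D}$ is at most $e^t$ times this bound.

Next set $a=\frac18(m/(en))^4e^{-t}$. Split each $m$-element subset of $[n]$, in index order, into $m/(4D)$ blocks of size $4D$. For a fixed subset the blocks are independent, so the probability that at least half of them fail the conclusion of Lemma 4 is at most $(8a)^{m/4}$. There are at most $(en/m)^m$ subsets. With probability at least $1-e^{-t}$, every subset therefore has at least $m/(8D)$ successful blocks.

The volume of the zonotope generated by a block is the sum of the absolute values of its $D\times D$ minors. This is at least the square root of the determinant in Lemma 4. By Brunn–Minkowski, every list $S$ with $|S|\ge m$ then has
$$
\mathrm{vol}(P_S)^{1/D}\ge\frac m{8\sqrt D}\,e^{-CH(a)/D}.
$$
Finally, $D\log q\le H(K/n)$ and $H(a)\le C(H(K/n)+D\log(K/m)+Dt)$. Comparing volumes proves (7).

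### D.3 From lists to predictive values

Let $\epsilon_i$ be independent random signs. Let $X_K$ be the maximum of $|\sum_{i\in S}\epsilon_iw_i|$ over lists of size at most $K$ and over the two choices $w_i\equiv1$ and $w_i=y_i$.

For $8D\le K\le n$, take a maximal separated family at each scale $m=8D,16D,\dots\le K$. Link each member to the nearest member at the next scale, and link the coarsest family to $\emptyset$. At scale $m$ there are at most $N(K,m)$ links, each changing at most $6m$ indices. Every list of size at most $K$ is within distance $24D$ of the finest family. The maximal inequality for sub-Gaussian variables, (7) and $H\ge D$ give
$$
\|X_K\|_4\le24D+C\sum_m\sqrt{m\big(H(K/n)+D\log(K/m)\big)}\le C\sqrt{KH(K/n)}. \tag{8}
$$
For $K>n$ we have $X_K=X_n$.

Fix a real $K\le n$, write $H=H(K/n)$, and suppose that $K\ge16H$. Put $\theta=\sqrt{H/K}\le1/4$. In the manner of [19], define
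$$
Y=\max_{S,w}\Big(\Big|\sum_{i\in S}\epsilon_iw_i\Big|-\theta|S|\Big),
$$
where $S$ ranges over all lists. Group the lists by size, and use (8), the monotonicity of $H(\cdot)$ and the inequality $(z-b)_+\le z^4/b^3$. This gives
$$
\mathbf EY\le\mathbf EX_K+\sum_{j\ge1}\frac{\mathbf EX_{2^jK}^4}{(\theta2^{j-1}K)^3}\le C\sqrt{KH}.
$$

Let $V_K$ be the supremum of $|\sum_i(w_i\mathbf 1_A(x_i)-\mathbf E[w_i\mathbf 1_A(x_i)])|$ over both choices of $w$ and all caps $A$ of mass at most $K/n$. Each such cap contains at most $K+V_K$ sample points. Symmetrization gives $\mathbf EV_K\le2\mathbf EY+2\theta(K+\mathbf EV_K)$, and hence $\mathbf EV_K\le C\sqrt{KH}$.

Apply (A5) at each $K=2^{-j}n$ with $K\ge16H(K/n)$, taking $t=\log(2^{j+2}/\delta)$. Note that $j\log2\le H(K/n)$. With probability at least $1-\delta/2$, every $k\ge16H(\alpha_k)+\log(1/\delta)$ satisfies
$$
V_k\le C\sqrt{k\big(H(\alpha_k)+\log(1/\delta)\big)},
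$$
as we see by choosing the level $K\in[k,2k)$. For the other values of $k$ the theorem is trivial.

Let $A$ be the cap of $f$ at rate $\alpha_k$. However ties are broken, the sets $\phi_k(f)$ and $\{i:x_i\in A\}$ are nested, and their sizes differ by at most $V_k$. Hence
$$
k\,|\widehat{\mathrm{ppv}}(f,\alpha_k)-\mathrm{ppv}(f,\alpha_k)|\le2V_k .
$$
Replacing $(f,y,k)$ by $(-f,1-y,n-k)$ gives the npv bound. $\square$

## E. Proof of Theorem 3

Write $\alpha=\alpha_k$. It suffices to find caps $A_1,\dots,A_N$ of mass $\alpha$ such that $\mu(A_i\triangle A_j)\ge\alpha/4$ for $i\neq j$, with $N\ge16$ and $\log N\ge ch$.

To see this, let $\eta_j=\frac12+\varepsilon\mathbf 1_{A_j}$, where $\varepsilon=\min\{\frac12,\sqrt{\log N/(16k)}\}$. The law of the sample under $\eta_j$ has Kullback–Leibler divergence at most $4k\varepsilon^2\le\frac14\log N$ from its law under $\eta\equiv\frac12$. By Fano's inequality, for some $j$ we have $\mu(\hat A\triangle A_j)\ge\alpha/8$ with probability at least $1/2$. Under $\eta_j$,
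$$
\mathrm{ppv}(A_j)-\mathrm{ppv}(\hat A)=\varepsilon\,\mu(\hat A\triangle A_j)/(2\alpha),
$$
so $R_\mu(n,k)\ge\varepsilon/32$. For $r\ge2$, we may treat the two terms of $h$ separately.

### E.1 Linear scores

Use the notation of Appendix B with $a=\alpha$, and let $\Gamma_u$ be the covariance of $\mu(\cdot\mid A_u)$. Suppose that $\mu(A_u\cap A_v)>\alpha/2$. By convexity of $\Lambda$, the variable $\lambda(v)(v\cdot x-t_v)$ exceeds $2$ on a set of mass at most $e^{-2}\alpha$. Conditionally on $A_u$, it therefore lies in $(0,2]$ with probability at least $1/3$, and its variance is at most $C$ by (A1).

Hence $\lambda(v)v$ lies in the ellipsoid $\{z:z^\top\Gamma_uz\le C\}$, whose volume is at most $(C/d)^{d/2}/\alpha$ by (A1). For a maximal family of caps with pairwise overlaps at most $\alpha/2$, these ellipsoids cover $W$. By (3), $N\ge\alpha\,(c\ell(\alpha))^{d/2}$. If $\alpha\ge d^{-d/4}$ and $C_0$ is large, this gives $\log N\ge cd\log\ell(\alpha)$.

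### E.2 The logarithmic term for $r\ge2$

The cap of $-(u\cdot x)^2$ is a slab of width at most $C\alpha$, by (A3). Two such slabs at angle $\varphi$ overlap in mass at most $C\alpha^2/\sin\varphi$, again by (A3). There are at least $(c/\alpha)^{d-1}$ directions for which all these overlaps are at most $\alpha/2$. Thus $\log N\ge cd\log(1/\alpha)$.

### E.3 The iterated logarithm for $r\ge2$

We combine a random polynomial in $d-1$ variables with a quadratic penalty in the remaining variable. Write $x=(z,x')\in\mathbb R\times\mathbb R^{d-1}$. Let $\Phi'(x')\in\mathbb R^{D'}$ list the monomials in $x'$ of degree at most $r$, so that $D'\asymp D$. Let $\Psi(x')$ be its nonconstant part divided by $\sqrt D$. For $G$ standard Gaussian in $\mathbb R^{D'-1}$, put
$$
L_0=\min\{\log(1/\alpha),\sqrt d/2\},\qquad w=\alpha e^{L_0}\le1,\qquad f_G(x)=G\cdot\Psi(x')-z^2/w^2 .
$$
By enlarging $C_0$, we may take $L_0$ and $d$ larger than any given constant.

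By (A3), the slab $\{|z|\le s\}$ has mass between $c\min\{s,1\}$ and $Cs$. Conditionally on any such slab, unit linear functionals of $x'$ have second moment at most $C$. By (A2) and (A4), there is a set $\Omega=\{|x'|\le C\sqrt d\}$ such that, for all $s>0$,
$$
\mathbf E\big[|\Psi|^2\,\big|\,|z|\le s\big]\le C,\qquad\mu\big(\Omega^c\,\big|\,|z|\le s\big)\le e^{-2\sqrt d}. \tag{9}
$$
On $\Omega$ we have $|\Psi|\le\sigma$ for a constant $\sigma$. Define $t(G)$ by $\mu(\Omega\cap\{f_G>t(G)\})=\alpha$. This function is $\sigma$-Lipschitz.

**The threshold is high.** Independently of $G$, draw $\lfloor e^{L_0/2}\rfloor$ points from $\mu$ conditioned on $\Omega\cap\{|z|\le w\}$. Each satisfies $f_G>t(G)$ with probability at most $Ce^{-L_0}$. With probability at least $0.9$, therefore,
$$
t(G)\ge\max_iG\cdot\Psi(x_i')-1 .
$$
The $x'_i$ have density at most $C^d$ and norm at most $C\sqrt d$. By the volume of a cylinder, $x_i'$ is within $c\sqrt d$ of the line spanned by another point $x_j'$ with probability at most $e^{-d}$, if $c$ is small. With probability at least $0.9$ this happens for no pair. Contracting tensors against a unit vector orthogonal to $x'_j$ then gives
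$$
|\Psi(x_i')-\Psi(x_j')|\ge\frac{|(x_i')^{\otimes r}-(x_j')^{\otimes r}|}{\sqrt{r!\,D}}\ge\frac{(c\sqrt d)^r}{\sqrt{r!\,D}}\ge c .
$$
Sudakov's inequality and Gaussian concentration show that the median of $t(G)$ is at least $c\sqrt{L_0}$. Since $t$ is Lipschitz, $\mathbf Et(G)\ge c\sqrt{L_0}$.

**Scores in the cap are close to the threshold.** Fix $x\in\Omega$. The function $G\mapsto f_G(x)-t(G)$ is $2\sigma$-Lipschitz and has mean at most $-c\sqrt{L_0}$. It is therefore positive with probability $Q(\zeta)$ for some $\zeta\ge c\sqrt{L_0}$, where $Q$ is the standard normal upper tail. By Gaussian isoperimetry, it exceeds $\tau$ with probability at most
$$
Q\big(\zeta+\tau/(2\sigma)\big)\le e^{-\zeta\tau/(2\sigma)}Q(\zeta).
$$
Choose $\tau=C/\sqrt{L_0}$ with $C$ large, and integrate over $x\in\Omega$:
$$
\mathbf E\,\mu\big(\Omega\cap\{f_G>t(G)+\tau\}\big)\le\alpha/1000. \tag{10}
$$
If $f_G>0$ and $|z|>2^{j-1}w$, then $G\cdot\Psi>4^{j-1}$. The inequalities of Markov and Cauchy–Schwarz, with (9), give
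$$
\mathbf E\,\mu\big(\Omega^c\cap\{f_G>0\}\big)\le C\sum_{j\ge0}2^jw\,4^{-j}e^{-\sqrt d}\le\alpha/1000. \tag{11}
$$

Call $G$ *good* if $|G|\le3\sqrt D$, $t(G)\ge0$, and the two masses in (10) and (11) are at most $\alpha/100$. This has probability at least $1/2$. For good $G$, let $A_G$ be the cap of $f_G$ at rate $\alpha$, and let
$$
B_G=\Omega\cap\{t(G)<f_G\le t(G)+\tau\}.
$$
Both sets lie in $\{f_G>t(G)\}$, which has mass at most $1.01\alpha$. Since $\mu(B_G)\ge0.99\alpha$, we get $\mu(A_G\triangle B_G)\le0.03\alpha$.

**Few polynomials share a cap.** Fix a good $G$, and let $\nu$ be the law of $x'$ given $B_G$. On $B_G$ we have $z^2\le3\sigma\sqrt D\,w^2$. So $\nu$ has density at most $C^d$, and it is supported in $\{|x'|\le C\sqrt d\}$. Apply Lemma 4 in dimension $d-1$, with $a=1/32$ and $b=C$. For $4D'$ points from $\nu$, the matrix $M=\sum_i\Phi'(x'_i)\Phi'(x'_i)^\top$ has $\det M\ge(cD')^{D'}$, except with probability $2^{-6D'}$.

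Let
$$
E=\big\{\theta\in\mathbb R^{D'}:\ \nu\{|\theta\cdot\Phi'|\le2\tau\}\ge1/2\big\}.
$$
For each $\theta\in E$, the determinant bound and the inequality $\theta^\top M\theta\le16D'\tau^2$ hold together with probability at least $2^{-4D'}-2^{-6D'}$. Fubini's theorem and the formula for the volume of an ellipsoid give $\mathrm{vol}(E)\le(C\tau/\sqrt D)^{D'}$.

Now suppose that $G'$ is good and $\mu(A_G\triangle A_{G'})<\alpha/4$. Then at least half of $B_G$ lies in $B_{G'}$, and on that part
$$
\big|(G-G')\cdot\Psi-(t(G)-t(G'))\big|\le\tau .
$$
Varying the constant coefficient, we see that $E$ contains a segment of length $2\tau$ with nonconstant part $(G-G')/\sqrt D$. The set of all such $G'$ therefore has Lebesgue measure, and hence Gaussian measure, at most $(C\tau)^{D'-1}$.

Choosing good vectors greedily gives $N\ge\frac12(C\tau)^{-(D'-1)}$ caps at pairwise distance at least $\alpha/4$. Since $\tau=C/\sqrt{L_0}$ and $L_0\ge\frac12\sqrt{\ell(\alpha)}$, we conclude that $\log N\ge cD\log\ell(\alpha)$. $\square$
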